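# How Fast May Exploration Counters Decay?

Claude

*Autonomous unpublished manuscript*

## Abstract

Counter-based exploration finds the goal of every finite ergodic deterministic environment in polynomial time (Thrun, 1992). The same report proposes multiplying all counters by a *decay* $\lambda<1$ at every step, but its proof does not cover this variant. This paper asks how much decay efficient exploration can tolerate, if the counters may be used in any way at all.

For $n$ states and $b$-bit counters, $64\log n\le b\le\sqrt n$, the critical decay is $1-\lambda=\Theta(b^3/n^2)$. With slower decay, a deterministic rule finds the goal in polynomial time. With faster decay, *every* rule needs $2^{\Omega(n)}$ actions in some environment, as a random walk does.

For environments of depth $l$, the boundary between exponential and quasi-polynomial time lies at $b^3/l^2$, up to logarithmic factors. We also treat local rules and rules that see a sliding window of their history.

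**Keywords:** reinforcement learning, directed exploration, counters, decay, lower bounds.

## 1 Introduction

An exploring agent has a reason to remember and a reason to forget. Memory keeps it from repeating useless actions, while forgetting draws it back to states about which its knowledge has become old.

Both appear in (Thrun, 1992). A rule with permanent counters is proved to be polynomial, in contrast to the exponential cost of undirected exploration (Whitehead, 1991). Decay is then introduced as a heuristic. In the experiments it improves learning but lengthens the *first trial*, the search for the goal, even at $\lambda=0.99999$.

This suggests a question: **at what rate of decay does directed exploration lose its advantage over undirected exploration?** A bad example for one rule would not answer it, since another rule might protect its knowledge better. We therefore allow any rule that writes counters only where the agent is, and determine the critical rate up to a constant factor.

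Section 2 states the results and Section 3 relates them to earlier work. Sections 4 and 5 define the model and the techniques. The proofs are in the Appendix.

## 2 The role of decay in exploration

Let $H=1/(1-\lambda)$ be the *horizon*. A $b$-bit counter that is not rewritten falls to zero within about $bH$ steps. One might expect a horizon of about $n$ to suffice, since the agent can keep copying its knowledge to the states it passes.

Consider, however, a combination lock with $k$ positions, in which every mistake returns the agent to the beginning. An agent that does not know the combination spends about $k^2$ steps among $O(k)$ states. If $k^2$ is well above $bH$, all counters outside this *trap* expire before it gets out. Only the $O(kb)$ bits stored inside the trap survive.

Now take a long lock, with a combination of $\Theta(n)$ bits, whose mistakes lead into many different traps. The agent has to know either the long combination or the combinations of the traps. It can carry neither through a new trap unless $b\sqrt{bH}$ is of order $n$.

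**Theorem 1 (Complexity of the first trial with fast decay):** *Let $1-\lambda\ge 2^{24}b^3/n^2$. For every rule with decaying $b$-bit counters there is an ergodic deterministic environment, with at most $n$ states and two actions per state, in which the first trial takes more than $2^{n/32-1}$ actions with probability at least $1/2$. The rule may be randomized, know the time, and keep $n/160$ further bits that never decay.*

The agent has $nb$ bits of counters, which is ample for the task. Decay alone makes it fail. The threshold is the right one:

**Theorem 2 (Complexity of the first trial with slow decay):** *There is a constant $\gamma>0$ with the following property. If $64\log n\le b\le\sqrt n$ and $1-\lambda\le\gamma b^3/n^2$, a deterministic rule with decaying $b$-bit counters completes the first trial in $O(n^4/b^2)$ actions in every ergodic deterministic environment with at most $n$ states.*

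Many environments have a depth $l$ far below $n$. Theorem 1, with $l$ in place of $n$, gives time $2^{\Omega(l)}$ once $1-\lambda\ge2^{24}b^3/l^2$. This is nearly sharp too. Exponential time can be avoided even when only a tiny fraction of the counters can be nonzero at once.

**Theorem 3 (Complexity of the first trial in terms of depth):** *There is a constant $\gamma'>0$ with the following property. If $l\le n$, $64\log n\le b\le\sqrt l$ and $1-\lambda\le\gamma' b^3/(l^2\log^4 n)$, a randomized rule with decaying $b$-bit counters completes the first trial in $2^{O(\log^2 n\,\log l)}$ actions, with probability at least $1/2$, in every ergodic deterministic environment with at most $n$ states and depth at most $l$.*

These two rules read the whole table of counters. Simple local rules also change their behavior near a quadratic horizon.

**Theorem 4 (Complexity of local rules with decay):**

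*(a) If $1-\lambda\le1/(4nl)$ and $2^b>4nl$, the backup rule of Section 5.1 completes the first trial in at most $2nl$ actions.*

*(b) Let $m$ be even and $0<\lambda<1$. There is an environment with $4m+1$ states in which Thrun's rule, with decay and exact real counters, takes at least $2^{m^2/(2H\ln H+4m)}$ actions with probability at least $1-2^{-m/2}$.*

Thus Thrun's rule is superpolynomial whenever $H=o(n^2/\log^2 n)$, even without rounding. The traps also defeat another kind of forgetting.

**Corollary 1 (Complexity with a sliding window):** *There is a constant $\gamma''>0$ such that every rule that sees only the time and its last $W\le\gamma''n^2/\log n$ transitions needs $2^{\Omega(n)}$ actions, with probability at least $1/2$, in some ergodic deterministic environment with at most $n$ states. With $W=n^2$, $n^2$ actions suffice.*

## 3 The forgetting scene

**Permanent counters.** Polynomial bounds were proved for Thrun's rule and for value-backup rules such as LRTA\* (Korf, 1990), (Koenig and Simmons, 1993). Counting without a backup can take superpolynomial time (Koenig *et al.*, 2001), and moving to the least recently visited neighbor can take exponential time (Maftuleac *et al.*, 2014). These negative results each concern one rule. Our backup rule is LRTA\*, and we reuse its standard potential argument. The quadratic cost of a single lock is also well known.

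**Fading knowledge.** Evaporating traces serve as time stamps for ant robots in (Wagner *et al.*, 1999). Discounted counts and sliding windows are analyzed for changing bandits in (Garivier and Moulines, 2011), where every arm is available at every step. We know of no earlier threshold on the decay rate that holds for all exploration rules.

**Bounded memory.** Exploration of directed graphs with little permanent memory is studied in (Fraigniaud and Ilcinkas, 2004). Time–space trade-offs for reachability appear in (Barnes *et al.*, 1998) and (Edmonds *et al.*, 1999). There the amount of memory is fixed. With decay, the environment influences how much memory the agent has. Merely counting the counters written in the last $bH$ steps would give an exponential bound only for horizons below $n$.

We borrow several tools. The union bound over memory contents follows (Borodin and Cook, 1982). Returning along an in-tree during depth-first search follows (Afek and Gafni, 1994). Section 5.4 uses the recursion of (Savitch, 1970) and random ranks as in skip lists (Pugh, 1990).

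## 4 Counters with decay

An environment has at most $n$ states, named by numbers in $\{1,\dots,n\}$, and at most $d$ actions per state. We treat $d\ge2$ as a constant, on which $\gamma$, $\gamma'$ and all $O(\cdot)$ terms may depend. Transitions are deterministic, and every state can be reached from every other. The *depth* is the largest distance between two states. The first trial ends when the goal is entered. Logarithms written $\log$ are binary.

As in Thrun's rule, the agent sees the successor of each action at its current state. It has no other access to the transition function. It can ignore actions that leave the state unchanged, so we assume that there are none.

A *rule with decaying $b$-bit counters* has a counter $c(s)\in\{0,\dots,2^b-1\}$ for every state, initially zero. These are fixed-point numbers, measured in units of the last digit. The rule also has a register that does not decay, which has $O(\log n)$ bits in our upper bounds. One time tick consists of three steps:

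1. The rule reads the register and any counters, and executes an action.
2. It may write arbitrary values to the register, to the counter of the state left, and to the counter of the state entered.
3. Every counter decays: $c(s)\leftarrow\lfloor\lambda c(s)\rfloor$.

Computation is not charged. Since $\lambda^{bH}\le e^{-b}<2^{-b}$, a counter is zero after $\lceil bH\rceil$ decays without a write.

## 5 Exploration techniques

### 5.1 Local exploration

Both local rules move from $s$ to a successor $s'$ with the smallest counter.

- **Thrun's rule**, from the appendix of (Thrun, 1992), breaks ties at random. If $c(s)\le c(s')$, it sets $c(s)\leftarrow c(s')+1$. It then increments $c(s')$.
- **The backup rule** sets $c(s)\leftarrow c(s')+U$, where $U=4n$.

### 5.2 Exploration in rounds

The other techniques are described as *programs*. A program of size $B$ and round length $L$ owns a string $\mu$ of $B$ bits with a fixed initial value.

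In a round, it reads $\mu$, uses $O(\log n)$ scratch bits, and takes at most $L$ actions. It may flag states as it leaves them. Afterwards $\mu$ is replaced by a function of $\mu$, the scratch bits and the set of flagged states.

Between rounds the agent is displaced from its state $x$ to $\phi(x)$, where $\phi$ is a fixed but unknown map. The displacement represents the walk on which the agent copies $\mu$ to fresh counters.

### 5.3 Exploration by merging trees

Each state is either a *root* or holds a *pointer*, which is one of its actions. Following pointers always leads to a root, so the states are partitioned into trees. Initially all states are roots.

Every root conducts a depth-first search of its own tree. For this purpose each state has a status (new, inner, top or done) and the number $a(s)$ of its actions tested so far. To *restart*, make all roots top and all other states new, and set $a\equiv0$. The program begins with a restart. A round runs as follows:

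1. Follow pointers to a root $r$.
2. While the current state $s$ is inner, flag it and take action number $a(s)$. Let $u$ be the top state reached.
3. If all actions of $u$ have been tested, make $u$ done, make its predecessor on this path top, and end the round.
4. Otherwise increment $a(u)$, flag $u$, and take action $a(u)$ to a state $v$. Follow pointers from $v$ to a root $r'$.
5. If $r'=r$ and $v$ is new, make $u$ inner and $v$ top. If $r'\ne r$, give every flagged state $s$ the pointer $a(s)$ and restart.

### 5.4 Exploration by ranked searches

An *experiment* from a state $z$ executes an action sequence starting at $z$. Given such a sequence $\rho$, the procedure $\mathrm{Find}(\rho,v,j)$ extends $\rho$ by at most $2^j$ actions so that it ends in $v$, if this is possible.

- For $j=0$, it executes $\rho$. It succeeds if it is at $v$, or if $v$ is a successor, in which case it steps there.
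- For $j>0$, it tries each $u\in\{1,\dots,n\}$. If $\mathrm{Find}(\rho,u,j-1)$ returns some $\rho'$, it calls $\mathrm{Find}(\rho',v,j-1)$. It returns the first success.

The *search from $z$* calls $\mathrm{Find}(\emptyset,v,\lceil\log l\rceil)$ for every $v$.

The agent cannot return to $z$ at will, so it keeps several searches open. Random ranks decide which ones to forget. Let $J=\lceil\log n\rceil+2$ and $p=\lceil3\log n\rceil$. Draw independent functions $f_1,\dots,f_J$ from states to bits, each with uniform, $p$-wise independent values. The *rank* of $z$ is the largest $j\ge0$ with $f_1(z)=\dots=f_j(z)=1$.

The state $z$ in which a round begins is its *home*. The round has three steps:

1. Discard all open searches from states of lower rank than $z$.
2. Open a search from $z$, unless one is already open.
3. Perform the next experiment of this search.

## 6 Limitations and discussion

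**Precision.** A bound for all rules needs an assumption such as fixed-point arithmetic. With exact numbers and a clock, a rule could undo decay by rescaling. Theorem 4(b) shows that exact numbers do not save Thrun's rule.

**Real time.** The rules of Theorems 2 and 3 do not meet Thrun's requirement of $O(d)$ computation per action. With $b=\Theta(\log n)$, the local backup rule tolerates a decay within a factor $O(\log^3n)$ of the threshold in Theorem 1. We do not know whether a local rule can close this gap.

**Remaining gaps.** The threshold in terms of depth is determined only up to $O(\log^4n)$, and the threshold for windows up to $O(\log n)$. We do not claim that the running times in Theorems 2 and 3 are optimal.

**Irreversibility.** A reset action would let the agent leave a trap at once. Theorem 1 therefore says nothing about tasks with resets, or about Thrun's invertible navigation task. Its constants are also far from practical values.

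## 7 Conclusion

An unfamiliar environment can confine an agent to about $\sqrt t$ states for $t$ steps. In the worst case, decaying counters therefore preserve only about $b\sqrt{bH}$ bits, however many counters there are. Exploration is exponential when this capacity falls well below $n$, and polynomial when it lies well above. Up to factors depending on the precision, the horizon has to be quadratic in the size of the state space.

## References

(Afek and Gafni, 1994) Y. Afek and E. Gafni. Distributed algorithms for unidirectional networks. *SIAM Journal on Computing*, 23, 1994.

(Barnes *et al.*, 1998) G. Barnes, J. Buss, W. Ruzzo, and B. Schieber. A sublinear space, polynomial time algorithm for directed s-t connectivity. *SIAM Journal on Computing*, 27, 1998.

(Borodin and Cook, 1982) A. Borodin and S. Cook. A time-space tradeoff for sorting on a general sequential model of computation. *SIAM Journal on Computing*, 11, 1982.

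(Edmonds *et al.*, 1999) J. Edmonds, C. K. Poon, and D. Achlioptas. Tight lower bounds for st-connectivity on the NNJAG model. *SIAM Journal on Computing*, 28, 1999.

(Fraigniaud and Ilcinkas, 2004) P. Fraigniaud and D. Ilcinkas. Digraphs exploration with little memory. In *Proceedings of STACS*, 2004.

(Garivier and Moulines, 2011) A. Garivier and E. Moulines. On upper-confidence bound policies for switching bandit problems. In *Proceedings of ALT*, 2011.

(Koenig and Simmons, 1993) S. Koenig and R. Simmons. Complexity analysis of real-time reinforcement learning. In *Proceedings of AAAI*, 1993.

(Koenig *et al.*, 2001) S. Koenig, B. Szymanski, and Y. Liu. Efficient and inefficient ant coverage methods. *Annals of Mathematics and Artificial Intelligence*, 31, 2001.

(Korf, 1990) R. Korf. Real-time heuristic search. *Artificial Intelligence*, 42, 1990.

(Maftuleac *et al.*, 2014) D. Maftuleac, S. K. Lee, S. Fekete, A. K. Akash, A. López-Ortiz, and J. McLurkin. Local policies for efficiently patrolling a triangulated region by a robot swarm. arXiv:1410.2295, 2014.

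(Pugh, 1990) W. Pugh. Skip lists: a probabilistic alternative to balanced trees. *Communications of the ACM*, 33, 1990.

(Savitch, 1970) W. Savitch. Relationships between nondeterministic and deterministic tape complexities. *Journal of Computer and System Sciences*, 4, 1970.

(Thrun, 1992) S. Thrun. Efficient exploration in reinforcement learning. Technical Report CMU-CS-92-102, Carnegie Mellon University, 1992.

(Wagner *et al.*, 1999) I. Wagner, M. Lindenbaum, and A. Bruckstein. Distributed covering by ant-robots using evaporating traces. *IEEE Transactions on Robotics and Automation*, 15, 1999.

(Whitehead, 1991) S. Whitehead. A study of cooperative mechanisms for faster reinforcement learning. Technical Report 365, University of Rochester, 1991.

## Appendix: The complexity of exploration with decay

### Complexity of the first trial with fast decay

We define the environment and prove one lemma, from which Theorem 1 and Corollary 1 both follow.

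**Environment:** A *gate* consists of three states $g,g^0,g^1$ and has a secret bit $\theta(g)$. Action $a\in\{0,1\}$ leads from $g$ to $g^a$. The only action of $g^{\theta(g)}$ leads onward, and the only action of $g^{1-\theta(g)}$ leads to the gate's *fallback* state. Choosing $1-\theta(g)$ is a *mistake*. Seeing the successors of $g$ reveals nothing about $\theta(g)$.

Let $k\ge16$ and $m=qk$.

- The *main lock* consists of $m$ gates in series, divided into $q$ blocks of $k$ gates. Its first state is the start. Its last gate leads onward to the goal, and the goal leads to the start.
- *Trap $j$*, for $1\le j\le q$, is a corridor of $k$ single-action states followed by $k$ gates in series. Its last gate leads onward to the start.
- All gates of block $j$ and of trap $j$ fall back to the first corridor state of trap $j$.

For every $\theta$, this environment is ergodic and has $7m+1$ states.

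Fix an integer $W$ with $1\le W\le k^2/16$. A time $t$ is a *fresh start* if the agent is at the start and either $t=0$ or its preceding $W$ states all lie in one trap. The agent's *knowledge* is everything it stores that can affect its future behavior, apart from the time.

**Lemma 1:** *Suppose that, for each $t$, the knowledge at a fresh start at time $t$ belongs to a set of at most $2^{m/4}$ values that does not depend on $\theta$. If $\theta$ is uniformly random, the probability of entering the goal within $T$ actions is at most $T2^{-m/4}$.*

*Proof:* Fix the random bits used at every tick, so that the agent is deterministic. Fix also a time $t$ and a value of its knowledge. For every $\theta$, consider the run that begins at the start with this time and knowledge.

For each gate $g$, let $e(g)=1$ if the first action of this run at $g$ is a mistake, and $e(g)=0$ if it is not. If the run never acts at $g$, put $e(g)=\theta(g)$. Nothing observed before the first action at $g$ depends on $\theta(g)$. Hence the run can be replayed from $e$, and $\theta$ can be recovered. The map $\theta\mapsto e$ is therefore a bijection, and the bits $e(g)$ are independent and uniform.

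Call the run *lucky* if, for every $j$, either $e$ vanishes on block $j$ or $e$ has at most $k/16$ ones in trap $j$. By Hoeffding's inequality the second alternative has probability at most $\exp(-2(7/16)^2k)\le2^{-0.55k}$. Since $k\ge16$,

$$\Pr[\text{lucky}]\le\left(2^{-k}+2^{-0.55k}\right)^q\le2^{-m/2}.$$

Now suppose the actual agent enters the goal within $T$ actions, and consider its run from the last fresh start. We show that this run is lucky.

If it never enters trap $j$, it passes all of block $j$ without a mistake. Otherwise its first stay in trap $j$ passes every gate of the trap and ends at the start. This stay has fewer than $W$ states, since it would otherwise produce a later fresh start. Every mistake in it is followed by $k$ corridor states, so it contains at most $W/k\le k/16$ mistakes.

There are at most $T2^{m/4}$ choices of time and knowledge for the last fresh start. A union bound completes the proof. □

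**Proof of Theorem 1:** Since $H\ge1$, the hypothesis gives $n/b\ge2^{12}$. Put

$$q=32b,\qquad k=\left\lfloor\frac{n-1}{7q}\right\rfloor,\qquad W=\lceil bH\rceil.$$

Then $7m+1\le n$, $k\ge n/(256b)\ge16$, and $m\ge n/8$. Moreover,

$$W\le2bH\le2^{-23}n^2/b^2\le k^2/16.$$

At a fresh start, all counters are zero except those of one trap and of the start. The register has at most $n/160\le m/20$ bits. The logarithm of the number of possible values of the knowledge is thus at most

$$\log q+(4k+1)b+\frac m{20}\le\frac m{16}+\frac{65m}{512}+\frac m{20}<\frac m4.$$

Apply Lemma 1 with $T=\lfloor2^{n/32-1}\rfloor$. The probability of success, averaged over $\theta$, is at most $1/2$. It is therefore at most $1/2$ for some $\theta$. □

**Proof of Corollary 1:** Take $q=16$ and $k=\lfloor(n-1)/112\rfloor$. For large $n$ and small $\gamma''$ we have $k\ge16$ and $W\le k^2/(16\log k)$.

At a fresh start, the window is determined by the trap, its $k$ secret bits, and the gates at which at most $W/k+1$ attempts failed. The number of possible windows is at most

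$$16\cdot2^k(k+1)^{W/k+1}\le2^{4k}=2^{m/4},$$

so Lemma 1 applies.

For $W=n^2$, run the survey of Lemma 2 below with $k=n$. Its entire history fits into the window. It must enter the goal, since it cannot leave $n$ distinct non-goal states. □

### Complexity of local rules with decay

**Proof of Theorem 4(a):** By induction, $c(s)$ is at most $U$ times the distance from $s$ to the goal. Hence all counters are at most $Ul<2^b$.

Let $\Phi$ be the sum of the counters of all states other than the current one. A move from $s$ to $s'$ adds $c(s')+U$ to this sum and removes $c(s')$. The subsequent decay lowers it by at most $n(Ul/H+1)\le U/2$. Thus $\Phi$ grows by at least $U/2$ per tick. It starts at zero and never exceeds $nUl$, so there are at most $2nl$ ticks. □

**Proof of Theorem 4(b):** Take $m$ gates in series, followed by the goal. The goal and all mistakes lead into one corridor of $m$ states, which leads to the first gate. The agent starts at the first gate.

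A tick raises the largest counter by at most one before decay. Since $\lambda H+1=H$, all counters are at most $\lambda H$ after every tick.

Fix a gate, with correct successor $g^+$ and wrong successor $g^-$. Put $r=\lceil H\ln H/m\rceil$. Visits to the gate are at least $m$ ticks apart. Immediately after $r+1$ consecutive correct choices there,

$$c(g^-)\le\lambda H\cdot\lambda^{rm}<\lambda\le c(g^+).$$

Decay preserves this order, and only $c(g^+)$ can be raised before the next visit. That visit is therefore a mistake. Also, at most one correct choice precedes the first mistake, because $c(g^-)=0$ until then.

If the trial never ends, there is nothing to prove. Otherwise let $N_i$ count the visits to gate $i$ and $X_i$ the mistakes there. For $i<m$ we have $N_i=N_{i+1}+X_i$ and $N_{i+1}\le1+(r+1)X_i$. Hence

$$N_i-1\ge\left(1+\frac1{r+1}\right)(N_{i+1}-1).$$

The first choice at each gate is decided by a fair coin. With probability at least $1-2^{-m/2}$, the coin is wrong at some gate $i>m/2$, and then $N_i\ge2$. It follows that $N_1\ge2^{m/(2r+2)}$. Substituting $r+1\le H\ln H/m+2$ gives the claim. □

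### Complexity of the first trial with slow decay

Three lemmas show that decaying counters can run any sufficiently small program. The first finds places to write.

A *survey* starts with heights $h\equiv0$. At state $s$ it moves to a successor $s'$ of least height, breaking ties by name, and sets $h(s)\leftarrow h(s')+1$. Heights do not decay.

**Lemma 2:** *A survey of $k^2$ steps either enters the goal or leaves at least $k$ distinct states. Its heights never exceed $n$.*

*Proof:* Let $A$ be the set of states left during the survey. The goal is not in $A$. By induction, $h(s)$ is at most the distance from $s$ to the complement of $A$, which is at most $|A|$. The sum of the heights of all states other than the current one grows by exactly one per step. If the survey lasts $k^2$ steps, then $k^2\le|A|^2$. □

The second lemma stores data in a decaying number.

**Lemma 3:** *Let $b\ge64$ and $2\le H\le2^{b/8}$. A record of $\lfloor b/4\rfloor$ bits can be written to a counter so that both the record and its age can be read during the next $W=\lfloor bH/8\rfloor$ decays. Counters that are older, or were never written, can be recognized as expired.*

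*Proof:* Put $V=2^{\lfloor b/4\rfloor}$ and

$$y(\tau,v)=\lambda^\tau(2^b-1)\left(1-\frac v{VH}\right).$$

Since $y(\tau,V)=y(\tau+1,0)$, the intervals $I(\tau,v)=(\,y(\tau,v+1),\,y(\tau,v)\,]$, for $\tau\ge0$ and $0\le v<V$, are disjoint.

To store $v$, write $\lfloor y(0,v)\rfloor$. Each rounding loses less than one, so after $\tau$ decays the counter lies in $(\,y(\tau,v)-\tau-1,\,y(\tau,v)\,]$.

For $\tau\le W$ we have $\lambda^\tau\ge4^{-\tau/H}\ge2^{-b/4}$. The length of $I(\tau,v)$ is then

$$\frac{\lambda^\tau(2^b-1)}{VH}\ge2^{3b/8-1}\ge W+1.$$

The counter therefore lies in $I(\tau,v)$, which identifies $\tau$ and $v$. An older or unwritten counter is at most $y(W+1,0)$, and so lies in no interval with $\tau\le W$. □

**Lemma 4:** *Let $64\log n\le b\le n$ and $2\le H\le4n^2$. For a program of size $B$ and round length $L$, put $k=\lceil B/\lfloor b/16\rfloor\rceil$. If $bH\ge16(L+k^2)$, a rule with decaying $b$-bit counters can execute the program until the goal is entered, using at most $L+k^2$ actions per round.*

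*Proof:* A *period* consists of one round followed by a survey of $k^2$ steps. The end of the survey depends only on the environment and on the state where it begins. This defines the displacement $\phi$.

Split $\mu$ into $k$ numbered pieces of at most $\lfloor b/16\rfloor$ bits. The record of a state has four fields: a flag, a height, an *old piece* and a *new piece*. Pieces include their numbers and may be absent. At most $n$ pieces are written in a period, so a record needs at most

$$b/8+3\lceil\log(n+1)\rceil+1\le\lfloor b/4\rfloor$$

bits. Since $H\le4n^2\le2^{b/8}$, Lemma 3 applies, and records stay readable for two full periods.

The register holds the scratch bits, the phase, the time since the period and its survey began, the length of the previous period, and the number of pieces written. These take $O(\log n)$ bits. From the age of a record, the rule can tell whether it was last written in this period, in the previous one, or earlier. Flags and heights not written in this period count as zero.

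On the first write to a state in a period, the rule clears its record, with one exception: a new piece from the previous period is kept as the old piece. Later writes in that period preserve all fields they do not change. Every piece of the current $\mu$ thus remains readable throughout the period. In the first period, $\mu$ is the known initial string.

The rule first executes the round and records its flags. It can then compute the next value of $\mu$ at any time during the survey. It writes the $i$-th piece of that value as the new piece of the $i$-th distinct state that the survey leaves. A state is being left for the first time exactly when its height is zero. By Lemma 2, all $k$ pieces are written unless the goal is entered. □

**Proof of Theorem 2:** If $H\ge4n^2$, use Theorem 4(a) with $l=n$. Otherwise use the program of Section 5.3. It has size $B=O(n)$ and round length $L=3n$.

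Between two restarts the pointers are fixed. Each search marks only states of its own tree, so the searches do not interfere with one another, wherever the rounds begin. In each tree, the inner states and the top state form a simple path from the root.

Suppose Step 5 changes pointers. The flagged path lies in the tree of $r$. The pointer path from $v$ lies in the tree of $r'$ and is unchanged. Afterwards every state in the old tree of $r$ leads to the flagged path, then to $v$, and then to $r'$. The pointers therefore remain acyclic, and the number of roots drops by one. This happens at most $n-1$ times.

Between restarts, each round tests an action or makes a state done, so there are at most $(d+1)n$ such rounds. No search can be exhausted before the goal is entered. Otherwise the states it marked, all of which were visited, would be closed under all actions and would include the goal by ergodicity. The goal is thus entered within $(d+1)n^2$ rounds, for every $\phi$.

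In Lemma 4 we have $k=O(n/b)$, and $b\le\sqrt n$ gives $L+k^2=O(n^2/b^2)$. The hypothesis gives $bH\ge n^2/(\gamma b^2)$, so the conditions of the lemma hold for small $\gamma$. The total number of actions is $O(n^4/b^2)$. □

### Complexity of the first trial in terms of depth

By induction on $j$, $\mathrm{Find}$ is correct and uses at most $(2n)^j$ experiments. Every sequence it returns has been executed. A search therefore visits all states within

$$E=n(2n)^{\lceil\log l\rceil}$$

experiments, each of length at most $2l$. The sequences on its recursion stack are prefixes of one another, so it needs $O(l+\log^2n)$ bits. This is $O(l)$, because $l\ge b^2\ge\log^2 n$.

**Lemma 5:** *For every fixed $\phi$, with probability at least $1/2$ the program of Section 5.4 keeps fewer than $pJ$ searches open at all times and enters the goal within $(pE+1)^J$ rounds.*

*Proof:* For a state $x$ and $0\le j<J$, define the *$j$-run from $x$* by starting the program at $x$, with no open searches and with all ranks above $j$ lowered to $j$. This run depends only on $f_1,\dots,f_j$.

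Call $(x,j)$ *bad* if this run has at least $p$ distinct homes of rank at least $j$, and $f_{j+1}$ vanishes on the first $p$ of them. By $p$-wise independence, this has probability at most $2^{-p}\le n^{-3}$. The probability that some pair is bad, or that some state has rank $J$, is at most $J/n^2+n2^{-J}\le1/2$. Assume that neither happens.

A *$j$-stretch* is a maximal sequence of consecutive rounds of the actual run whose homes have rank at most $j$. When it begins, no search of rank at most $j$ is open, since the preceding round, if any, discarded them all. The stretch therefore coincides with an initial part of the $j$-run from its first home. As no pair is bad, it has fewer than $p$ distinct homes of rank exactly $j$. Hence fewer than $p$ searches of each rank are ever open together.

Searches of rank $j$ are not discarded during a $j$-stretch. Each of them enters the goal within $E$ experiments, so the stretch has at most $pE$ rounds of rank $j$. Its remaining rounds form at most $pE+1$ stretches of level $j-1$. If $t_j$ is the largest length of a $j$-stretch, with $t_{-1}=0$, then

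$$t_j+1\le(pE+1)(t_{j-1}+1).$$

The whole run is one $(J-1)$-stretch, which proves the bound. □

**Proof of Theorem 3:** If $H\ge4n^2$, use Theorem 4(a). Otherwise use the program of Section 5.4, and let it give up if it needs $pJ$ open searches.

Take each $f_j$ to be one output bit of a random polynomial of degree less than $p$ over the field with $2^{\lceil\log n\rceil}$ elements. This needs $O(\log^3n)$ random bits in total. They are placed in $\mu$ by preliminary rounds that take no actions and draw one bit each.

The program has size $B=O(l\log^2n)$ and round length $L=2l$. Since $b\le\sqrt l$, the quantity in Lemma 4 satisfies

$$L+k^2=O(l^2\log^4n/b^2).$$

The conditions of that lemma therefore hold for small $\gamma'$. Its displacement $\phi$ does not depend on the random functions, so Lemma 5 applies. With probability at least $1/2$, the number of actions is at most

$$(L+k^2)\left((pE+1)^J+O(\log^3n)\right)=2^{O(\log^2n\,\log l)}.\qquad\square$$
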